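# How Many Tasks Is a Nonlinear Output Relation Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the outputs of $T$ regression tasks satisfy $p$ independent linear equations, projection removes the noise of exactly $p$ tasks. We ask how much of this survives for nonlinear equations, in the worst case and at every Gaussian noise level. We show that equations of degree $D$ defining a set of codimension $p$ always remove the noise of at least $p/(10D^2)$ tasks. The bound does not depend on $T$, or on the size, curvature or singularities of the set, and it is optimal up to a factor of order $\log D$. If $p\ge3$, a saving of $(p-2)/(10D^2)$ tasks is achieved by an estimator that beats the unconstrained one even when the equations are false. Projection has neither property. Our estimators add imaginary noise to the prediction and shrink it towards the complex solutions of the equations.

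## 1 Introduction

Multitask learning (MTL) aims to save data by exploiting what is known about how tasks relate. Often this knowledge is a system of equations satisfied by the outputs, such as a conservation law or a kinematic constraint. For linear equations the saving is found by counting dimensions: each independent equation removes the estimation noise of one task.

Ciliberto, Rudi, Rosasco and Pontil [1] proposed a method for nonlinear equations. With the square loss, it fits each task by kernel ridge regression and projects the normalized prediction onto the solution set. They proved consistency and learning rates, and gave relaxed projections for equations that may be inexact. In their bounds, and in the later work [2], the constraint enters through a constant that measures the size of the outputs. This constant is the same for a sphere and for the ball it encloses, so it does not show what the equation itself contributes.

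In this paper we measure that contribution. It is not obvious that there is any. At a fixed noise level a curved set need not resemble its tangent space, and its curvatures in $T$ directions add up. In fact we show that projecting onto a correct constraint can increase the error.

Our main contribution is a nonlinear version of dimension counting. An algebraic variety of codimension $p$ and degree $N$ is worth at least $\frac25pN^{-2/p}$ tasks, for every $T$. The constant $\frac25$ cannot be replaced by any number above $1$. We also show that three is the exact codimension from which a uniform saving can always be combined with protection against false constraints.

## 2 Problem Formulation

Let $f^*:\mathcal X\to\mathbb R^T$ be unknown. Task $t$ has examples $y_{it}=f_t^*(x_{it})+\epsilon_{it}$, $i\le n_t$, with fixed inputs and independent $\mathcal N(0,\sigma^2)$ noise of known variance. As in [1], the outputs are believed to lie in a nonempty constraint set
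$$\mathcal C=\{y\in\mathbb R^T:\gamma(y)=0\}.$$
We take the components of $\gamma$ to be polynomials.

Kernel ridge regression on each task gives $\widehat g_t(x)=\sum_i\alpha_{it}(x)y_{it}$, where the weights depend only on the inputs. Thus $\widehat g(x)$ is a Gaussian vector with independent coordinates. The constraint is used in a second step, which turns $\widehat g(x)$ into a prediction. We study this step in standardized form, and return to bias and unequal variances at the end of Sec. 4.

**Definition (Worth).** Let $Z\sim\mathcal N(0,I_T)$. A *decoder* is a measurable map $\delta:\mathbb R^T\to\mathbb R^T$, with risk $R(\theta,\delta)=\mathbb E\|\delta(\theta+Z)-\theta\|^2$. We set
$$\operatorname{worth}(\mathcal C)=T-\inf_\delta\,\sup_{\theta\in\mathcal C}R(\theta,\delta).$$

Ignoring the constraint gives risk $T$, and a linear subspace of codimension $p$ has worth $p$. If $\mathcal X$ is a single point and each task has $n$ examples, the sample means are sufficient. The minimax error over all MTL algorithms is then exactly
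$$\tfrac{\sigma^2}{n}\big(T-\operatorname{worth}(\sqrt n\,\mathcal C/\sigma)\big).$$
Our bounds are invariant under dilations of $\mathcal C$, so they hold for every $n$ and $\sigma$.

### 2.1 Background: Stein's Formula and Complex Varieties

We write $w=u+iv\in\mathbb C^T\cong\mathbb R^{2T}$. The operators $\nabla,\Delta$ act on all $2T$ real variables, and $\nabla_u,\Delta_u$ act on $u$. Throughout, $Z'$ is an independent copy of $Z$ and
$$W=\theta+Z+iZ'.$$
Let $F>0$ be smooth, and suppose the derivatives of $\log F$ grow at most polynomially. Gaussian integration by parts gives Stein's formula [3]
$$\mathbb E\|Z+2\nabla_u\log F(W)\|^2=T+4\,\mathbb E\,\frac{\Delta_uF}{F}(W).\tag{1}$$

If $\theta$ is drawn from a distribution $\pi$ on $\mathcal C$ and $q$ is the density of $Y=\theta+Z$, put
$$\mathcal I(\pi)=\int\|\nabla q\|^2/q=\mathbb E\big\|\mathbb E[Z|Y]\big\|^2.$$
This Fisher information is additive over product distributions. The Bayes risk equals $T-\mathcal I(\pi)$ [4], so
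$$\operatorname{worth}(\mathcal C)\le\mathcal I(\pi).\tag{2}$$

By a *$(p,N)$-variety* we mean a nonempty algebraic set $V\subset\mathbb C^T$ of degree at most $N$, all of whose components have codimension $p\ge1$. Let $m=T-p$, and let $\nu$ be $2m$-dimensional Hausdorff measure on $V$. We use two classical facts (see [5] and [6, 5.4.19]).

**(V1)** For every $w$ and $r$, $\nu(B(w,r))\le N\pi^mr^{2m}/m!$. If $w\in V$, then also $\nu(B(w,r))\ge\pi^mr^{2m}/m!$.

**(V2)** At $\nu$-almost every $z$, the tangent space of $V$ is a complex subspace. If $\Pi_z$ is the orthogonal projection onto it, then $\int\operatorname{tr}(\Pi_z\nabla X(z))\,d\nu(z)=0$ for every smooth compactly supported vector field $X$.

Fact (V2) says that $V$ is a minimal surface. By (V1) and a cutoff, it extends to Schwartz vector fields.

## 3 Decoding with Imaginary Noise

Real noise drifts away from a curved set. For a sphere of large radius $r$, the drift is about $T/(2r)$. A complex variety has zero mean curvature, so this effect cancels when the noise has real and imaginary parts of equal variance. The data supply the real part, and we supply the imaginary part ourselves.

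### 3.1 From Real Equations to a Complex Variety

If the complex solutions of $p$ equations of degree $D$ have codimension $p$, they form a $(p,D^p)$-variety by Bézout's theorem. In general the complex solutions may have larger dimension than the real ones. The next lemma handles every case.

**Lemma 1.** *If $\mathcal C$ is defined by any number of polynomials of degree at most $D$ and has real codimension at least $p\ge1$, then $\mathcal C$ is contained in a $(p,(2D)^p)$-variety.*

### 3.2 The Decoders

Fix a $(p,N)$-variety $V\supseteq\mathcal C$. Let $\varphi_{a,b}$ be the density of $\sqrt aZ+i\sqrt bZ'$, and define
$$M_{a,b}(w)=(2\pi)^p\int\varphi_{a,b}(w-z)\,d\nu(z),\qquad L=10N^{2/p}.$$
Our first two decoders are
$$\delta_1(y)=y+\frac2L\int_2^{2+L}\mathbb E\,\nabla_u\log M_{a,2}(y+iZ')\,da,$$
$$\delta_2(y)=y+\int_2^\infty\frac2b\,\mathbb E\,\nabla_u\log M_{b,b}(y+iZ')\,db .$$
Both are deterministic, since $Z'$ is averaged out. The first gives a saving for every variety. The second is intended for varieties of low dimension.

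**Example 1 (Linear Relations).** Let $V$ be the complexification of a real subspace, with $N=1$, and let $\perp$ denote the component orthogonal to that subspace. Then
$$M_{a,b}(w)=(ab)^{-p/2}\exp\Big(-\frac{\|u_\perp\|^2}{2a}-\frac{\|v_\perp\|^2}{2b}\Big).$$
Hence $\delta_1(y)=y-\frac{\log6}{5}y_\perp$, and $\delta_2$ is the orthogonal projection.

**Example 2 (One Equation).** If $V$ is the zero set of a square-free polynomial $\gamma$, the Poincaré–Lelong formula gives $M_{a,b}=(\Delta\varphi_{a,b})*\log|\gamma|$. The decoders can then be written in terms of Gaussian averages of $\log|\gamma|$, without solving the equation.

### 3.3 Extension: Constraints That May Be False

For $p\ge3$ let $U_a=\int_a^\infty M_{c,2}\,dc$, which is finite by Proposition 2 below. With $\eta=2/p$, define
$$\delta_3(y)=y+2\,\mathbb E\Big[\eta\,\nabla_u\log U_2+\frac{1-\eta}{L}\int_2^{2+L}\nabla_u\log U_a\,da\Big](y+iZ').$$
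Unlike the relaxed projections of [1], this decoder has no parameter expressing how much the constraint is trusted.

## 4 The Worth of Polynomial Constraints

In this section $V$ is any $(p,N)$-variety, $m=T-p$, and $d(\theta)$ is the distance from $\theta$ to $V$. Proofs are in the Appendix. The analysis rests on three estimates in which $T$ does not appear.

**Proposition 2.** *For all $a,b>0$ and $\theta\in\mathbb R^T$:*

1. $M_{a,b}\le N(ab)^{-p/2}$;
2. $\Delta\log M_{a,b}\ge-p\,(1/a+1/b)$;
3. $\mathbb E\log M_{b,b}(W)\ge-p\log b-\big(2p+d(\theta)^2\big)/(2b)$.

By (1) and the heat equation, the saving of $\delta_1$ is controlled by the decrease of $\log M_{a,2}$ as $a$ grows. Item 3 says that this quantity starts high, and item 1 says that it ends low. This gives our main result.

**Theorem 3.** *For every $\theta\in\mathbb R^T$,*
$$R(\theta,\delta_1)\le T-\frac{2p-d(\theta)^2}{5N^{2/p}} .$$
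*In particular, if $\mathcal C\subseteq V$, then $\mathcal I(\pi)\ge\operatorname{worth}(\mathcal C)\ge\frac25pN^{-2/p}$ for every distribution $\pi$ on $\mathcal C$.*

For the third decoder, protection against false constraints only replaces $p$ by $p-2$ in the saving.

**Theorem 4 (No Negative Transfer).** *Let $p\ge3$. For every $\theta\in\mathbb R^T$,*
$$R(\theta,\delta_3)<T\qquad\text{and}\qquad R(\theta,\delta_3)\le T-\Big(1-\frac2p\Big)\frac{2p-d(\theta)^2}{5N^{2/p}}.$$

Lemma 1 turns these into statements about real equations.

**Corollary 5.** *Let $\mathcal C$ have codimension at least $p\geq1$ and be defined by polynomials of degree at most $D$. Then*
$$\operatorname{worth}(\mathcal C)\ge\frac{p}{10D^2}.$$
*If $p\ge3$, one decoder has risk below $T$ everywhere and at most $T-(p-2)/(10D^2)$ on $\mathcal C$.*

When the dimension and degree are small, almost all the noise can be removed.

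**Theorem 6.** *For every $\theta\in\mathbb R^T$, $\;R(\theta,\delta_2)\le2m+4\log N+d(\theta)^2$.*

We next show how far these bounds can be improved.

**Theorem 7 (Limits).** *Let $m\ge0$ be arbitrary and $T=m+p$.*

1. *For all $p\ge1$ and $D\ge2$, there are $p$ real equations of degree $D$, defining a $(p,D^p)$-variety, whose real solution set has codimension $p$ and worth at most $c\,p\log D/D^2$. Here $c$ is universal.*
2. *Fix $\Lambda>1$. As $p\to\infty$, there are unions of at most $\Lambda^p$ parallel affine subspaces of codimension $p$ with worth at most $(1+o(1))\,p\Lambda^{-2}$.*
3. *If $\mathcal C$ is a linear subspace of codimension $p\in\{1,2\}$, every decoder with risk at most $T$ everywhere has $\sup_{\theta\in\mathcal C}R(\theta,\delta)=T$.*

By item 1, Corollary 5 is optimal up to $O(\log D)$ for every $p$ and $T$. By item 2, for fixed $\Lambda=N^{1/p}$ and large $p$, Theorem 3 is optimal within a factor $\frac52+o(1)$. The same examples have minimax risk at least $m+p(1-\Lambda^{-2})-o(p)$. So in this regime the bound $\min(T,\,2m+4\log N)$ is also optimal up to a universal constant. Item 3 shows that Theorem 4 needs $p\ge3$.

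The guarantees require a change of decoder. Let $\Pi_{\mathcal C}$ be a nearest point map. The relaxed projection of [1] with parameter $\mu\in[0,\infty)$ is $y\mapsto(\Pi_{\mathcal C}(y)+\mu y)/(1+\mu)$.

**Proposition 8.** *For $\mathcal C=\{0,\pm2,\pm4\}^T$, every decoder with values in $\mathcal C$ has risk above $1.01\,T$ at some $\theta\in\mathcal C$. For $\mathcal C=\{0,\pm\frac32,\pm\frac52\}^T$, every relaxed projection has risk above $T$ at $\theta=0$.*

**Consequences for Kernel MTL.** Fix an input $x$. Let $s_t^2=\sigma^2\sum_i\alpha_{it}(x)^2>0$ be the variance of $\widehat g_t(x)$, and let $\beta=\mathbb E\widehat g(x)-f^*(x)$ be the bias. Single-task learning has error $\sum_ts_t^2+\|\beta\|^2$.

Put $S=\operatorname{diag}(s_t)$ and $s_0=\min_ts_t$. The set $S^{-1}V$ is again a $(p,N)$-variety. Write its decoder $\delta_1$ as $y+h(y)$. Using Berger's weighting for unequal variances [7], set
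$$\widehat f_\tau(x)=\widehat g(x)+\tau s_0^2\,S^{-1}h\big(S^{-1}\widehat g(x)\big).$$

**Corollary 9.** *If $f^*(x)\in V$, then*
$$\mathbb E\|\widehat f_{1/2}(x)-f^*(x)\|^2\le\sum_ts_t^2-\frac{p\,s_0^2}{5N^{2/p}}+\frac{21}{10}\|\beta\|^2.$$
*If $\beta=0$, $p\ge3$ and $\delta_3$ is used in place of $\delta_1$, then $\widehat f_1(x)$ has smaller error than $\widehat g(x)$ for every value of $f^*(x)$. The saving is at least $\frac25(p-2)N^{-2/p}s_0^2$ when $f^*(x)\in V$.*

The tasks may have different inputs and sample sizes. The first bound improves on single-task learning when the squared bias is small compared with the saving. For low-dimensional constraints there is also a gain at the usual balance between bias and variance.

**Corollary 10.** *Suppose all tasks share the inputs $x_1,\dots,x_n$ and $f^*$ takes values in $V$. Let the kernel satisfy $k(x,x)\le\kappa^2$, and let $\frac1T\sum_t\|f_t^*\|_k^2\le B^2$. Let $s(x)^2$ be the common variance of the $\widehat g_t(x)$, and set $\widehat f(x)=s(x)\,\delta_2(\widehat g(x)/s(x))$, with $\delta_2$ built from $V/s(x)$. For a suitable ridge parameter,*
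$$\frac1{nT}\sum_{i=1}^n\mathbb E\|\widehat f(x_i)-f^*(x_i)\|^2\le2\sigma\kappa B\sqrt{\frac{m+2\log N}{nT}}.$$

## 5 Connection to Previous Work: Shrinkage and Tubes

The closest bounds on Fisher information are those of Barletta and Dytso [8]. For mixtures with $N$ atoms they obtain lower bounds of order $\log N/N^2$, and bounds scaling as $N^{-2/T}$ in dimension $T$. They also treat mixtures on shells. Finite sets are the case $p=T$ of Theorem 3, where our bound is not new and, for $T=1$, is weaker by the logarithm. What Theorem 3 adds is arbitrary varieties of positive dimension, with the codimension in the role of the ambient dimension.

Shrinkage that never increases the risk is known for finitely many affine targets [9] and for convex targets [10]. For smooth nonlinear restrictions, Hansen [11] proves it in a local asymptotic framework, with the same threshold of three. Theorem 4 is exact at every noise level, allows singular nonconvex targets, and gives a saving that is uniform over the target. It uses Stein's superharmonic method [3], and the criterion of doing well on a submodel subject to a global risk bound follows Bickel [12]. Theorem 6 adapts the argument of Leung and Barron [13], who obtained the term $4\log N$ for $N$ subspaces.

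General bounds on tube volumes [14] and covering numbers [15] of real varieties contain powers of $T$, so a direct use of them does not give our estimates. A dimension-free precedent in codimension one is Kane's bound on the Gaussian surface area of polynomial threshold functions [16].

For $a=b$, the monotonicity behind Proposition 2 is Huisken's [17]. The pointwise bound (7) below is known: see Klartag [18] and, for the moving-centre argument, Zhu [19]. Item 2 is an inequality of Li–Yau type [20]. The additional observation we need is that, on a complex variety, monotonicity persists when the real and imaginary variances differ. Imaginary noise was used by Stefanski [21] to construct unbiased estimators.

Finally, the second part of Proposition 8 uses the known fact that a nonconvex projection can have more degrees of freedom than the ambient dimension [22]. Item 2 of Theorem 7 uses the known estimation error of capacity-achieving codes [23].

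## 6 Discussion

A polynomial relation of degree $D$ is worth at least a constant times $1/D^2$ of a task per unit of codimension, however many tasks there are. From codimension three on, a saving of this order is available with no risk of doing worse than the unconstrained estimator.

The results concern the square loss and Gaussian noise of known variance. The decoders are explicit, but we do not claim that they can be evaluated in polynomial time. Two gaps remain in the bounds. We do not know whether $\frac25$ can be replaced by $1$. We also do not know whether, for fixed $p$, the logarithm in Theorem 7 can be gained for every variety.

# Appendix

## A Geometric Estimates

### A.1 Regularity

The following observation justifies our uses of (1) and our differentiations under expectations. Let $\xi$ be a nonzero positive measure on $\mathbb C^T$ such that $\xi(B(0,r))$ grows at most polynomially. Then $\log(\varphi_{a,b}*\xi)$ and each of its derivatives are bounded by polynomials in $\|w\|$, uniformly for $(a,b)$ in compact subsets of $(0,\infty)^2$.

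Indeed, $\varphi_{a,b}*\xi$ is at most a polynomial. By considering one ball of positive mass, it is at least $c_1e^{-c_2\|w\|^2}$. The derivatives of its logarithm are polynomials in the moments of $w-z$ under the probability measure proportional to $\varphi_{a,b}(w-z)\,d\xi(z)$. For a large constant $c_3$, the lower bound shows that the region $\|w-z\|>c_3(1+\|w\|)$ contributes a bounded amount to each moment. The remaining region contributes at most a polynomial.

### A.2 Proof of Proposition 2

Fix $a,b,w$. Write $\varphi=\varphi_{a,b}$, $M=M_{a,b}$ and $\Sigma=\operatorname{diag}(aI_T,bI_T)$. Let $\langle\cdot\rangle$ denote the average over $z$ under the probability measure proportional to $\varphi(w-z)\,d\nu(z)$. Put
$$\Pi_z^\perp=I-\Pi_z,\qquad\zeta(z)=\Pi_z^\perp\Sigma^{-1}(w-z),\qquad\Theta_{a,b}=(ab)^{p/2}M_{a,b}.$$

**Derivatives.** Apply (V2) to the fields $z\mapsto\varphi(w-z)e$, for constant vectors $e$, and to $z\mapsto\nabla\varphi(w-z)$. This gives
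$$\int\Pi_z\nabla\varphi(w-z)\,d\nu=0,\qquad\int\operatorname{tr}\big(\Pi_z\nabla^2\varphi(w-z)\big)\,d\nu=0.$$
So only normal derivatives contribute to $\nabla M$ and $\Delta M$, and
$$\nabla\log M=-\langle\zeta\rangle,\qquad\frac{\Delta M}M=\big\langle\|\zeta\|^2-\operatorname{tr}(\Pi_z^\perp\Sigma^{-1})\big\rangle.\tag{3}$$

The normal space is a complex subspace, so it has a real orthonormal basis $e_1,ie_1,\dots,e_p,ie_p$. If $e_j=(u,v)$, then $ie_j=(-v,u)$, and this pair contributes $1/a+1/b$ to the trace. Hence $\operatorname{tr}(\Pi_z^\perp\Sigma^{-1})=p(1/a+1/b)$ for almost every $z$, and
$$\Delta\log M=\langle\|\zeta\|^2\rangle-\|\langle\zeta\rangle\|^2-p\Big(\frac1a+\frac1b\Big).\tag{4}$$
This proves item 2. The heat equation $(\partial_a+\partial_b)M=\frac12\Delta M$ and (3) also give
$$(\partial_a+\partial_b)\log\Theta_{a,b}=\tfrac12\langle\|\zeta\|^2\rangle\ge\tfrac12\|\nabla\log\Theta_{a,b}\|^2 .\tag{5}$$

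**Item 1.** We have $\Theta_{c,c}(w)=(2\pi c)^{-m}\int e^{-\|w-z\|^2/2c}\,d\nu(z)$. Writing the integrand as a mixture of indicators of balls centred at $w$, and applying (V1), we get
$$\Theta_{c,c}\le N\ \text{ on }\mathbb C^T,\qquad\Theta_{c,c}\ge1\ \text{ on }V.\tag{6}$$
For $s>0$ let $c=\max(a,b)+s$ and $c'=\min(a,b)+s$. By (5), and then by comparing integrands,
$$\Theta_{a,b}\le\Theta_{a+s,b+s}\le(c/c')^{m/2}\,\Theta_{c,c}\le(c/c')^{m/2}N.$$
Letting $s\to\infty$ proves item 1.

**Item 3.** Let $z\in V$ and $0<\varepsilon<b$. For $c\in[\varepsilon,b]$ put $w_c=z+(c-\varepsilon)e$, where $e=(\theta-z)/(b-\varepsilon)$. By (5),
$$\frac d{dc}\log\Theta_{c,c}(w_c)\ge\tfrac12\|\nabla\log\Theta_{c,c}\|^2+e\cdot\nabla\log\Theta_{c,c}\ge-\tfrac12\|e\|^2.$$
Integrate over $c$, use (6) at $c=\varepsilon$, let $\varepsilon\to0$ and optimize over $z$. The result is
$$\log\Theta_{b,b}(\theta)\ge-d(\theta)^2/(2b).\tag{7}$$
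The derivative of $t\mapsto\mathbb E\log\Theta_{b,b}(\theta+\sqrt t(Z+iZ'))$ is half the expected Laplacian, which is at least $-p/b$ by item 2. Integrating over $t\in[0,1]$ and using (7) proves item 3. ∎

### A.3 Proof of Lemma 1

Let $m=T-p$. By Noether normalization over $\mathbb R$, there are real linear coordinates $y=(y',y'')\in\mathbb R^m\times\mathbb R^p$ such that $y\mapsto y'$ has finite fibres on $\mathcal C$. Let $Q=\sum_l\gamma_l^2$, and let $A\subset\mathbb C^{T+1}$ be the set of solutions $(y,\varepsilon)$ of
$$\frac{\partial Q}{\partial y_j''}(y)+\varepsilon\,(y_j'')^{2D-1}=0,\qquad j=1,\dots,p.$$
Every irreducible component of $A$ has dimension at least $m+1$. The equations have total degree $2D$, so by Bézout's inequality [24] the degrees of the components sum to at most $(2D)^p$.

The terms of degree $2D-1$ in $y''$ do not involve $y'$. Their resultant is a polynomial in $\varepsilon$. It is nonzero, since its leading coefficient is the resultant of the monomials $(y_j'')^{2D-1}$. So for all but finitely many $\varepsilon$, and for every $y'$, the system in $y''$ has no solution at infinity and hence has finitely many solutions. It follows that every component on which $\varepsilon$ is not constant has dimension exactly $m+1$.

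Let $A'$ be the union of these components, and let $V=\{y:(y,0)\in A'\}$. As a proper hyperplane section, $V$ is either empty or a $(p,(2D)^p)$-variety.

It remains to show that $\mathcal C\subseteq V$. Given $c\in\mathcal C$, choose a closed ball around $c''$ in which $c''$ is the only zero of $Q(c',\cdot)\ge0$. Let $y_\varepsilon''$ minimize
$$Q(c',y'')+\frac{\varepsilon}{2D}\sum_j(y_j'')^{2D}$$
on this ball. As $\varepsilon\downarrow0$ we have $y''_\varepsilon\to c''$. So for small $\varepsilon$ the minimizer is interior, and $(c',y''_\varepsilon,\varepsilon)\in A$. The components outside $A'$ involve only finitely many values of $\varepsilon$, so these points eventually lie in $A'$. Since $A'$ is closed, $c\in V$. ∎

## B Risk Bounds

Write $d=d(\theta)$. Each decoder is an average, over $Z'$ and a scale parameter, of simpler rules. By Jensen's inequality, its risk is at most the average of their risks.

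### B.1 Proof of Theorem 3

By (1) and $\Delta_uM_{a,2}=2\partial_aM_{a,2}$,
$$R(\theta,\delta_1)\le T+\frac8L\int_2^{2+L}\mathbb E\,\partial_a\log M_{a,2}(W)\,da=T-\frac8L\,\mathbb E\log\frac{M_{2,2}(W)}{M_{2+L,2}(W)}.$$
Let $H=N(3L+9)^{-p/2}$. By Jensen's inequality and item 1 of Proposition 2,
$$\mathbb E\log M_{2+L,2}(W)\le\log M_{3+L,3}(\theta)\le\log H.$$
By item 3 with $b=2$,
$$\mathbb E\log M_{2,2}(W)-\log H\ge\frac p2\Big(\log\frac{3L+9}{4N^{2/p}}-1\Big)-\frac{d^2}4\ge\frac{2p-d^2}4,\tag{8}$$
because $3L/(4N^{2/p})=7.5>e^2$. Substituting $L=10N^{2/p}$ gives the risk bound. The last assertion follows from (2). ∎

### B.2 Proof of Theorem 4

Since $p\ge3$, item 1 of Proposition 2 shows that $\widetilde U=\int_1^\infty M_{c,1}\,dc$ is bounded. For $a\ge2$ we have $U_a=\varphi_{a-1,1}*\widetilde U$. So Sec. A.1 applies, and
$$\Delta_uU_a=2\partial_aU_a=-2M_{a,2}.$$
Evaluate all functions at $W$, and put $X=\frac{2L}{p-2}\,M_{2,2}/U_2$. Since $\eta/(1-\eta)=2/(p-2)$, formula (1) gives
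$$R(\theta,\delta_3)\le T-\frac{8(1-\eta)}L\,\mathbb E\Big[X+\log\frac{U_2}{U_{2+L}}\Big].$$
Both terms in the bracket are positive, so $R(\theta,\delta_3)<T$.

For the second bound, item 1 gives
$$\mathbb E\,U_{2+L}(W)=\int_{3+L}^\infty M_{c,3}(\theta)\,dc\le\frac{2(L+3)}{p-2}\,H.$$
Using $X\ge1+\log X$ and then Jensen's inequality,
$$\mathbb E\Big[X+\log\frac{U_2}{U_{2+L}}\Big]\ge1+\log\frac L{L+3}+\mathbb E\log M_{2,2}(W)-\log H .$$
As $L\ge10$, we have $1+\log\frac{L}{L+3}>0$. Now apply (8). ∎

### B.3 Proof of Theorem 6

For $b\ge2$ let $G_b=b\,\nabla\log M_{b,b}$, a vector field on $\mathbb R^{2T}$. Gaussian integration by parts in all $2T$ variables, together with (3), (4) and (5), gives
$$\begin{aligned}\mathbb E\|Z+iZ'+G_b(W)\|^2&=2T-4p+\mathbb E\big[2b\langle\|\zeta\|^2\rangle+(b^2-2b)\|\langle\zeta\rangle\|^2\big]\\&\le2T-4p+b^2\,\mathbb E\langle\|\zeta\|^2\rangle\\&=2T-4p+2b^2\,\mathbb E\,\frac d{db}\log\Theta_{b,b}(W).\end{aligned}$$
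Average over $b$ with the probability density $2/b^2$ on $[2,\infty)$. The derivative is nonnegative, so Tonelli's theorem applies. By (6) and item 3 of Proposition 2, the average is at most
$$2T-4p+4\log N-4\,\mathbb E\log\Theta_{2,2}(W)\le2m+4\log N+d^2 .$$
In particular, the integral defining $\delta_2$ converges absolutely for almost every $y$. Finally, $\delta_2(\theta+Z)-\theta$ is the average over $b$ and $Z'$ of the real part of $Z+iZ'+G_b(W)$. Taking real parts and averaging do not increase the mean square. ∎

### B.4 Proofs of Corollaries 9 and 10

Write $S^{-1}\widehat g(x)=\theta+Z$ and $e=\tau s_0^2S^{-1}h(\theta+Z)$, so that $\|e\|\le\tau s_0\|h\|$. The error of $\widehat f_\tau(x)$ is
$$\mathbb E\|\beta+SZ+e\|^2=\|\beta\|^2+\sum_ts_t^2+2\tau s_0^2\,\mathbb E[Z\cdot h]+\mathbb E\|e\|^2+2\,\mathbb E[\beta\cdot e].$$
Let $R=T+\mathbb E[2Z\cdot h+\|h\|^2]$ be the risk of the decoder at $\theta$.

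If $\beta=0$ and $\tau=1$, the error is at most $\sum_ts_t^2+s_0^2(R-T)$, and Theorem 4 applies. If $\tau=\frac12$, we use $2\beta\cdot e\le\|\beta\|^2+\|e\|^2$ to bound the error by
$$2\|\beta\|^2+\sum_ts_t^2+\tfrac12s_0^2(R-T).$$
When $f^*(x)\in V$, the distance from $\theta$ to $S^{-1}V$ is at most $\|\beta\|/s_0$. Theorem 3 then gives Corollary 9.

For Corollary 10, Theorem 6 and $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ give
$$\mathbb E\|\widehat f(x)-f^*(x)\|^2\le4s(x)^2(m+2\log N)+4\|\beta(x)\|^2 .$$
(If $s(x)=0$, take $\widehat f(x)=\widehat g(x)$.) The smoothing matrix is $K(K+n\lambda I)^{-1}$, where $K$ is the kernel matrix. Every eigenvalue $r$ of $K$ satisfies $(r+n\lambda)^2\ge4rn\lambda$. Therefore
$$\sum_is(x_i)^2\le\frac{\sigma^2\operatorname{tr}K}{4n\lambda}\le\frac{\sigma^2\kappa^2}{4\lambda},\qquad\sum_i\|\beta(x_i)\|^2\le\frac{n\lambda}4\sum_t\|f_t^*\|_k^2 .$$
The average error is thus at most $\sigma^2\kappa^2(m+2\log N)/(nT\lambda)+\lambda B^2$. Minimizing over $\lambda$ completes the proof. ∎

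## C Limits

### C.1 Proof of Theorem 7

For items 1 and 2 we take $\mathcal C=\mathcal C_0\times\mathbb R^m$ with $\mathcal C_0\subset\mathbb R^p$ finite. The prior $\mathcal N(0,\tau I_m)$ contributes $m/(1+\tau)$ to $\mathcal I$, which vanishes as $\tau\to\infty$. By (2), it suffices to find a prior on $\mathcal C_0$ with small Fisher information.

**Item 1.** We construct $\pi$ on $D$ real points with $\mathcal I(\pi)=O(\log D/D^2)$, and take its $p$-fold product. Since $\mathcal I(\pi)\le1$, we may assume that $D$ is large. Set
$$\varepsilon=(\log D)^{-1/2},\qquad\ell=(D+1)\varepsilon,\qquad\omega=2\pi/\ell,\qquad r=\ell^{1/3}.$$
Give the point $j\varepsilon$ mass $(1-\cos\omega j\varepsilon)/(D+1)$, for $j=1,\dots,D$. These masses sum to one. With $\phi$ the standard normal density,
$$\ell q(y)=\varepsilon\sum_{j=1}^D(1-\cos\omega j\varepsilon)\,\phi(y-j\varepsilon).$$

For $y\in A=[r,\ell-r]$, extending the sum to all $j\in\mathbb Z$ changes it and its derivative by $O(e^{-r^2/4})$. Poisson summation gives
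$$\varepsilon\sum_{j\in\mathbb Z}e^{i\xi j\varepsilon}\phi(y-j\varepsilon)=\sum_{l\in\mathbb Z}e^{-(\xi+2\pi l/\varepsilon)^2/2}\,e^{i(\xi+2\pi l/\varepsilon)y}.$$
For $\xi\in\{0,\pm\omega\}$ we have $|\xi+2\pi l/\varepsilon|\ge\pi|l|/\varepsilon$. Since $\pi^2/2>4$, the terms with $l\neq0$ and their derivatives sum to $O(D^{-4})$. Thus on $A$,
$$\ell q=F+E,\qquad F(y)=1-e^{-\omega^2/2}\cos\omega y,\qquad|E|+|E'|=O(D^{-4}).$$
Now $F\ge\omega^2/4$ and $F'^2\le2\omega^2F$. Hence $\int_Aq'^2/q=O(\omega^2)$.

Outside $A$, conditional Jensen's inequality gives
$$\int_{A^c}\frac{q'^2}q\le\mathbb E[Z^2;\,Y\notin A]\le\Pr(\theta\notin[2r,\ell-2r])+\mathbb E[Z^2;\,|Z|>r]=O(r^3/\ell^3).$$
Both contributions are $O(\ell^{-2})=O(\log D/D^2)$.

**Item 2.** For a prior on $\mathbb R^p$, let $J(t)$ be the mutual information between $\theta$ and $\sqrt t\,\theta+Z$. Let $\operatorname{mmse}(t)$ be the Bayes risk for estimating $\theta$ from this observation. It is nonincreasing in $t$, and $J'=\frac12\operatorname{mmse}$ [25].

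Fix $t>1$ and set $\rho=(\Lambda^2-1)/t$. The Gaussian channel with power $t\rho$ has capacity $\log\Lambda$. By Shannon's coding theorem and Fano's inequality, there are sets $\mathcal C_0$ of at most $\Lambda^p$ points, each of squared norm at most $p\rho$, whose uniform distribution satisfies
$$J(t)\ge\tfrac p2\log(1+t\rho)-o(p).$$
The power constraint also gives $J(1)\le\frac p2\log(1+\rho)$. Hence
$$p-\mathcal I(\pi)=\operatorname{mmse}(1)\ge\frac{2(J(t)-J(1))}{t-1}\ge\frac p{t-1}\log\frac{1+t\rho}{1+\rho}-o(p).$$
As $t\downarrow1$, the coefficient of $p$ tends to $1-\Lambda^{-2}$. Letting $t\downarrow1$ slowly with $p$ proves the claim.

**Item 3.** Take $\mathcal C=\{0\}^p\times\mathbb R^m$. Suppose $\delta$ has risk at most $T$ everywhere and at most $T-\varepsilon$ on $\mathcal C$, with $\varepsilon>0$. Draw the last $m$ coordinates of $\theta$ from $\mathcal N(0,\tau I_m)$. They contribute at least $m\tau/(1+\tau)$ to the average risk.

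Average the first $p$ coordinates of $\delta$ over the last $m$ coordinates of the observation. This gives a decoder on $\mathbb R^p$ with risk at most $p+m/(1+\tau)$ everywhere, and at most $p-\varepsilon+m/(1+\tau)$ at $0$.

These decoders are bounded in $L^2$ of the standard Gaussian measure, so they have a weak limit along a sequence $\tau\to\infty$. For each $\theta$, the risk is a convex functional on this space, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. So the limit has risk at most $p$ everywhere and at most $p-\varepsilon$ at $0$. This contradicts the admissibility of the identity in dimensions one and two [26, 4]. ∎

### C.2 Proof of Proposition 8

Let $\theta$ be uniform on $\{0,\pm2,\pm4\}^T$. The coordinates are independent, so the probability of misidentifying $\theta_t$ is minimized by rounding $Y_t$ to the nearest of the five values. This probability is $\frac85\Pr(Z_1>1)$, and each error costs at least $4$. The average risk of any $\mathcal C$-valued decoder is thus at least
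$$\tfrac{32}5\Pr(Z_1>1)\,T>1.01\,T.$$

For the second set, each coordinate of $\Pi_{\mathcal C}$ is a step function, with jumps of size $\frac32$ at $\pm\frac34$ and of size $1$ at $\pm2$. Integration by parts gives
$$\mathbb E[Z\cdot\Pi_{\mathcal C}(Z)]=\big(3\phi(\tfrac34)+2\phi(2)\big)T>1.01\,T.$$
Every relaxed projection $\delta$ therefore has $\mathbb E[Z\cdot\delta(Z)]>T$. By the Cauchy–Schwarz inequality, $R(0,\delta)=\mathbb E\|\delta(Z)\|^2>T$. ∎
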